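# DisCal-HD: Distributed causal inference at the pooled sparsity limit with small and heterogeneous sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site health databases combine many confounders, records that cannot leave their site, and populations that differ between sites. For $K$ sites with $n$ patients each, Tong et al. (2025) proved a Berry–Esseen bound for a distributed estimator of the average treatment effect. When both nuisance models are $s$-sparse, their bound requires $s\ll\sqrt n$, however many sites take part. We remove this restriction. With $N=Kn$ patients and $p$ covariates, our estimator has Berry–Esseen error $O(s\log(p\vee N)/\sqrt N)$ as soon as one of the two models is correct and $s$-sparse. That model may have a separate intercept at every site, and the other nuisance function may be arbitrary and site-specific. Each site needs only of order $\log K$ patients. Lower bounds show that neither the sparsity level nor the site size can be improved in order, even with pooled data. A cross-fitted version attains the semiparametric efficiency bound when both models hold. The method uses $O(\log N)$ rounds of messages of length $O(p)$. Under a sparse outcome model, two rounds suffice if sites may send matrices.

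**Keywords:** Causal Inference; Covariate Balance; Federated Learning; High-dimensional Data; Site Effects

## 1. Introduction

Clinical research networks are formed so that hospitals can jointly answer questions for which each has too few patients. For a treatment comparison, adding hospitals should lower the variance and also allow adjustment for more confounders. The second gain is harder to obtain, because patient records usually stay where they were collected and hospitals differ in their patients and prescribing habits.

Federated estimators of the average treatment effect (ATE) were developed by Xiong et al. (2021) and Han et al. (2021). For high-dimensional covariates under covariate shift, Tong et al. (2025) introduced DisC²o-HD. It combines the surrogate likelihood of Jordan et al. (2019) with the calibrated losses of Tan (2020) and Ning et al. (2020). Let $s_1$ and $s_2$ be the sparsities of the propensity score and outcome models, and let $L=\log(p\vee N)$. Their main result, Theorem 6, bounds the error of the normal approximation by a multiple of

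$$
\frac{\sqrt{s_2(s_1\vee s_2)}\,L}{\sqrt N}+\frac{s_1\sqrt{s_1s_2L}\,\log^2(p\vee n)}{n}+\frac1{n^8}. \tag{1}
$$

Three difficulties remain. The middle term of (1) does not decrease when sites are added. Both working models must have sparse limits, even if one is wrong. Finally, all coefficients, including intercepts, must be common to the sites.

The second difficulty has been studied for pooled, identically distributed data. Athey et al. (2018) need only a sparse outcome model, and Wang and Shah (2024) need only a sparse propensity score. Bradic et al. (2019) allow unequal sparsities when both models hold. Closest to our work, Liu et al. (2024) calibrate both nuisance estimates and obtain root-$N$ inference when either model has sparsity $o(\sqrt N/\log p)$. Their target is conditional on the observed covariates, and they leave efficiency open. If $K$ site intercepts are counted as coefficients, this sparsity condition forces $K\log^2p=o(n)$.

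The third difficulty is an incidental parameter problem (Neyman and Scott, 1948). Skinner and D'Arrigo (2011), He (2018) and Yang (2018) give weighting methods for cluster effects with low-dimensional covariates. Belloni et al. (2016) treat high-dimensional panels with additive effects and a constant treatment coefficient. In parametric fixed effects logit models, Davezies et al. (2021) relate average effects to a moment problem whose ambiguity can shrink exponentially with the group size.

We address the three difficulties with one procedure, DisCal-HD (distributed calibration).

- **No local sparsity restriction.** When both models hold, we replace (1) by $\{(s_1\wedge s_2)+\sqrt{s_1\vee s_2}\}L/\sqrt N$, which is at most twice its first term, and we retain efficiency (Theorems 5 and 6).
- **One sparse model is enough.** We obtain the bound $(s_1\wedge s_2)L/\sqrt N$ for the population target, without knowing which model holds and with no model for the other nuisance function (Theorem 7).
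- **Small sites with their own intercepts.** These results need only $n\gtrsim\log(2K)$, and this order is necessary (Theorem 10). They therefore go beyond the pooled guarantees above even when records can be shared.

Our notation is as follows. We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_{L^q}$ for moment norms and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Soft thresholding, $\mathcal S_u(z)=\operatorname{sign}(z)(|z|-u)_+$, acts on each coordinate. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Positive constants $c,C$ depend only on the constants in Assumptions 2–5 and may change between lines. We take $N\ge3$.

## 2. Methodology

Site $k$ holds $n$ independent observations $(X,T,Y)$ from a law $P_k$, where $X\in\mathbb R^p$, $T\in\{0,1\}$ and $Y=TY(1)+(1-T)Y(0)$. Sites are independent. Put

$$
\pi_k(x)=P_k(T=1\mid X=x),\quad \mu_k(x)=\mathbb E_k[Y(1)\mid X=x],\quad q_k=P_k(T=1),\quad \tau_k=\mathbb E_kY(1).
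$$

Let $P_k^1$ and $\mathbb E_k^1$ refer to the law of $(X,Y)$ given $T=1$. The symbol $\bar{\mathbb E}$ denotes expectation at site $k$, averaged over $k$, with any estimated parameters held fixed. We estimate $\tau_1^*=K^{-1}\sum_k\tau_k$ and return to the ATE in Remark 9.

The two working models are

$$
\pi_k(x)=\operatorname{expit}(a_k+x^T\theta^*),\qquad k=1,\dots,K, \tag{2}
$$

$$
\mu_k(x)=b_k+x^T\beta^*,\qquad k=1,\dots,K. \tag{3}
$$

Covariates that are constant within every site are absorbed into $a_k$ and $b_k$. Set $s_1=\|\theta^*\|_0\vee1$ if (2) holds and $s_1=\infty$ otherwise. Define $s_2$ from (3) in the same way.

### 2.1 Background: Pooled and surrogate methods

Under unconfoundedness, the augmented inverse propensity weighted (AIPW) estimator with weights $w_k$ and regressions $m_k$ has bias

$$
\operatorname{Bias}:=\bar{\mathbb E}[m_k+Tw_k(Y-m_k)]-\tau_1^*=\bar{\mathbb E}[(\pi_kw_k-1)(\mu_k-m_k)]. \tag{4}
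$$

Suppose one factor on the right is nearly linear, with coefficients of small $\ell_1$ norm. By Hölder's inequality, it is then enough that the other factor be nearly uncorrelated with each covariate. Pooled balancing methods impose this in the sample, and Liu et al. (2024) impose it for both factors.

DisC²o-HD approximates pooled calibrated fits by expanding their losses around estimates from one site. The error of that expansion produces the middle term of (1).

### 2.2 Proposed method: DisCal-HD

We balance both factors of (4) in the population, using functions that do not involve $a_k$ or $b_k$. Let $c_0$ be the overlap constant of Assumption 2 and $B=2\log\{(1-c_0)/c_0\}$. Let $h(t)$ be the exponential of $t$ after $t$ is clipped to $[-B-1,B+1]$. For vectors $\hat\theta,\gamma,\tilde\beta$, define

$$
\begin{aligned}
Z_k(x)&=x-\mathbb E_k^1X, &\qquad \omega_k(x)&=q_k^{-1}\mathbb E_k\big[(1-T)\,h\{(X-x)^T\hat\theta\}\big],\\
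m_k(x)&=\mathbb E_k^1Y+Z_k(x)^T\tilde\beta, & w_k(x)&=1+\omega_k(x)\{1+Z_k(x)^T\gamma\}.
\end{aligned} \tag{5}
$$

Under (2) and (3), the choice $(\theta^*,0,\beta^*)$ gives $w_k=1/\pi_k$ and $m_k=\mu_k$. The method has three steps.

- Step 1 estimates the slopes from differences between patients at the same site.
- Step 2 computes linear corrections that balance the two factors of (4).
- Step 3 estimates $w_k$ and $m_k$ locally and averages the resulting AIPW scores.

**Cells and batches.** Fix $\kappa\in(0,1/2]$. Each site uses $n_0=\lfloor\kappa n\rfloor$ patients for training and $n_1=\lfloor(1-\kappa)n\rfloor$ others for evaluation. A *cell* consists of one unselected patient $(X_0,T_0)$ and three treated patients $(X_j,Y_j)$, $j=1,2,3$, from one site. Write $X_{ij}=X_i-X_j$ and $Y_{ij}=Y_i-Y_j$. With $d=\lfloor c_0n_0/42\rfloor$, each site forms $6d$ cells from its first $6d$ training patients and the first $18d$ treated patients among the rest.

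Let $\eta>0$ and $\rho\in[1/2,1)$ be the constants of Lemma 11, and let $A$ be a sufficiently large constant. Set

$$
R=1+\Big\lceil\frac{\log N}{1-\rho}\Big\rceil,\qquad \lambda=\sqrt{\frac L{Kd}} .
$$

We form two series of $R$ batches, all disjoint. In each series, batch $t$ contains $\lceil d/t^2\rceil$ cells from every site. This uses at most $6d$ cells per site when $d\ge R$. Let $\hat{\mathbb E}_t$ and $\hat{\mathbb E}'_t$ denote the averages, over all sites, in batch $t$ of the first and second series.

**Algorithm 1 (Initial slopes).** Let $\sigma$ equal expit on $[-B,B]$, continued by its tangent lines outside this interval. Define

$$
g^{\rm PS}(z)=(1-T_0)X_{01}\,\sigma(X_{01}^Tz),\qquad g^{\rm OM}(z)=X_{12}(X_{12}^Tz-Y_{12}).
$$

1. For each of these two functions $g$, start from $z_R=0$.
2. For $t=R,\dots,1$, set $z_{t-1}=\mathcal S_{At^2\lambda}\{z_t-\eta\,\hat{\mathbb E}_tg(z_t)\}$.
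3. Call the two outputs $z_0$, respectively, $\hat\theta$ and $\hat\beta$.

**Algorithm 2 (Calibration).** Let $\Omega=(1-T_0)h(X_{01}^T\hat\theta)$, $\nu_t=At^2\rho^{t-1}\lambda$ and $u_t=2\sum_{j\le t}\nu_j$. Define

$$
f^{\rm PS}=(1-T_0)X_{02}-\Omega X_{12},\qquad f^{\rm OM}=\Omega X_{12}(Y_{13}-X_{13}^T\hat\beta).
$$

1. For each of these two functions $f$, start from $v_1=\hat{\mathbb E}'_1f$.
2. For $t=1,\dots,R-1$, set $\delta_t=\mathcal S_{u_t}(v_t)$ and $v_{t+1}=v_t-\eta\,\hat{\mathbb E}'_{t+1}[\Omega X_{12}X_{13}^T\delta_t]$.
3. Call the two outputs $\eta\sum_{t<R}\delta_t$, respectively, $\gamma$ and $\gamma'$. Put $\tilde\beta=\hat\beta+\gamma'$.

**Algorithm 3 (AIPW estimator and variance).** Let $r=\lceil\log N\rceil$, $\ell_0=\lceil9r/c_0\rceil$, $J=\lfloor n_1/(4\ell_0)\rfloor$ and $\ell=\lfloor n_1/(4J)\rfloor$. Each site arranges its evaluation patients in $2J$ *blocks*, each made of two groups of $\ell$ patients.

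1. In each group, denote the first $r$ patients by $(X_{0j},T_{0j})$, $j\le r$, and scan the others in order. Let $r\bar W$ be the number scanned up to the $r$-th treated patient. Let $\bar X_2$ be the mean over these $r$ treated patients, and $(\bar X_3,\bar Y_3)$ the mean over the next $r$ treated patients. Set

$$
\begin{aligned}
\hat m(x)&=\bar Y_3+(x-\bar X_3)^T\tilde\beta,\\
\hat w(x)&=1+\bar W\Big[\frac1r\sum_{j\le r}(1-T_{0j})h\{(X_{0j}-x)^T\hat\theta\}\Big]\{1+(x-\bar X_2)^T\gamma\}.
\end{aligned}
$$

2. Let $\xi_{kj}$ be the mean of $\hat m(X)+T\hat w(X)\{Y-\hat m(X)\}$ over block $j$ of site $k$. Each patient is scored with the functions fitted on the other group of the block.
3. With $M=2JK$, return

$$
\tilde\tau_1=\frac1M\sum_{k=1}^K\sum_{j=1}^{2J}\xi_{kj},\qquad \widehat V=\frac N{M^2}\sum_{k=1}^K\sum_{j=1}^J(\xi_{k,2j-1}-\xi_{k,2j})^2. \tag{6}
$$

If any scan finds too few treated patients, the procedure returns arbitrary values. The *cross-fitted* version takes $\kappa=1/2$ and runs the procedure twice, exchanging the training and evaluation sets. Applying (6) to all $2M$ blocks gives $\tilde\tau_1^{\rm cf}$ and $\widehat V^{\rm cf}$.

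Several ingredients are classical. Algorithm 1 applies iterative soft thresholding (see Agarwal et al., 2012) to the conditional logit score (Chamberlain, 1980) and to differenced least squares. Algorithm 3 uses inverse sampling (Haldane, 1945) and separate samples for the two nuisance functions (Newey and Robins, 2018). Algorithm 2 has the goal of multiaccuracy boosting (Hébert-Johnson et al., 2018), and it updates its residual recursively as in Nguyen et al. (2017). Its steps shrink geometrically, so its batches can shrink too. This is why using $R$ batches costs no logarithmic factor in our bounds.

**Remark 1 (Communication).** There are $2R+1=O(\log N)$ rounds, and every message has $O(p)$ entries. The coordinator needs only sums over sites. No tuning parameter depends on $s_1$, $s_2$ or on which model is correct.

There is also a *two-round version*. Site 1 computes $\hat\theta$ from its own first-series cells, by any rule, and broadcasts it. Each site then sends its batch means of $X_{12}X_{12}^T$ and $X_{12}Y_{12}$ for the first series, and of $\Omega X_{12}X_{13}^T$, $\Omega X_{12}Y_{13}$ and $f^{\rm PS}$ for the second. These $O(p^2\log N)$ numbers determine $\hat\beta$, $\gamma$ and $\tilde\beta$. In the second round, each site sends its two sums in (6).

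## 3. Theoretical Results

### 3.1 Assumptions

The constants below are the same for all sites.

**Assumption 1 (Unconfoundedness).** Under each $P_k$, $T$ is independent of $\{Y(0),Y(1)\}$ given $X$.

**Assumption 2 (Overlap).** For some $c_0\in(0,1/2)$, we have $c_0\le\pi_k(X)\le1-c_0$ almost surely under each $P_k$.

**Assumption 3 (Design).** The smallest eigenvalue of $K^{-1}\sum_k\operatorname{Cov}_k(X)$ is at least $c_1>0$.

Individual sites may thus have singular designs.

**Assumption 4 (Tails).** Under each $P_k$, $\|Y(1)-\tau_k\|_{\psi_2}\le C_1$, and $\|u^T(X-\mathbb E_kX)\|_{\psi_2}\le C_1$ for all unit vectors $u$.

Under (3), this amounts to sub-Gaussian covariates and errors together with $\|\beta^*\|_2=O(1)$. The last condition corresponds to the bounded asymptotic variance that Tong et al. (2025) use in proving their Proposition 14.

**Assumption 5 (Variance).** Under each $P_k$, $\operatorname{Var}\{Y(1)\mid X\}\ge c_1$ almost surely.

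**Assumption 6 (Site size).** We have $\kappa n\ge C_2\log N$, where $C_2$ is a sufficiently large constant depending on $c_0,c_1,C_1$.

For fixed $\kappa$, this follows from $n\ge C\log(2K)$ with $C$ large enough. It ensures that $d\ge R$, $J\ge1$ and $\lambda^2\asymp L/(\kappa N)$.

### 3.2 Estimation and balance

In the next three propositions, Assumptions 1–6 hold and $\lambda\le1$. Their conclusions hold together on an event $\mathcal E$ that concerns only the training step and has probability at least $1-C/N$.

**Proposition 2.** *We have $\|\hat\beta\|_2\le C$. Under (2),*

$$\|\hat\theta-\theta^*\|_2\le C\sqrt{s_1}\lambda,\qquad \|\hat\theta-\theta^*\|_1\le Cs_1\lambda .$$

*Under (3), $\|\beta^*\|_2\le C$, and the same two bounds hold for $\hat\beta-\beta^*$ with $s_2$ in place of $s_1$.*

The main tool is the following population balance property. Its first assertion requires neither working model nor any sparsity.

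**Proposition 3.** *We have $\|\gamma\|_2+\|\tilde\beta\|_2\le C$ and*

$$
\big\|\bar{\mathbb E}[(\pi_kw_k-1)Z_k]\big\|_\infty\le C\lambda,\qquad \big\|\bar{\mathbb E}[\pi_k\omega_k(\mu_k-m_k)Z_k]\big\|_\infty\le C\lambda. \tag{7}
$$

*Under (2), $\|\gamma\|_2\le C\|\hat\theta-\theta^*\|_2$ and $\|\gamma\|_1\le Cs_1\lambda$. Under (3), $\|\tilde\beta-\beta^*\|_2\le C\sqrt{s_2}\lambda$ and $\|\tilde\beta-\beta^*\|_1\le Cs_2\lambda$.*

Calibration therefore balances a wrong model and preserves the accuracy of a correct one. Together these facts control (4).

**Proposition 4.** *The functions in (5) satisfy $|\operatorname{Bias}|\le C(s_1\wedge s_2)L/(\kappa N)$.*

### 3.3 Asymptotic distribution when both models hold

Let $\psi_k=\mu_k(X)+T\{Y-\mu_k(X)\}/\pi_k(X)$, and let $\hat\tau_1^*$ be its mean over all $N$ patients. The average of the site-level efficiency bounds of Hahn (1998) is

$$
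V^*=N\operatorname{Var}(\hat\tau_1^*)=\bar{\mathbb E}\Big[\frac{\operatorname{Var}_k\{Y(1)\mid X\}}{\pi_k(X)}+\{\mu_k(X)-\tau_k\}^2\Big].
$$

This agrees with the variance in Tong et al. (2025) when the $\tau_k$ coincide, as they do for the mean-zero covariates used in their proofs.

**Theorem 5.** *Suppose Assumptions 1–6 hold, $(s_1\wedge s_2)L=o(\sqrt N)$ and $(s_1\vee s_2)L=o(N)$. Then $\sqrt N(\tilde\tau_1^{\rm cf}-\hat\tau_1^*)\to0$ and $\widehat V^{\rm cf}-V^*\to0$ in probability.*

For an estimator $\tau'$ with variance estimator $V'$, write

$$
\operatorname{BE}(\tau',V')=\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt N(\tau'-\tau_1^*)}{\sqrt{V'}}\le x\Big)-\Phi(x)\Big|.
$$

**Theorem 6.** *Under Assumptions 1–6 and models (2) and (3),*

$$
\operatorname{BE}(\tilde\tau_1^{\rm cf},\widehat V^{\rm cf})\le C\,\frac{\{(s_1\wedge s_2)+\sqrt{s_1\vee s_2}\}\log(p\vee N)}{\sqrt N}.
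$$

For example, take $K=n^3$, $p$ polynomial in $n$, and $s_1=s_2=s$. Up to logarithms, (1) allows $s\ll n^{1/2}$, whereas Theorem 6 allows $s\ll n^2$. The number of relevant confounders can far exceed the size of any site.

### 3.4 Asymptotic distribution when one model is arbitrary

Without cross-fitting, the larger sparsity disappears from the bound.

**Theorem 7.** *Suppose Assumptions 1–6 hold, together with at least one of (2) and (3). Then*

$$
\operatorname{BE}(\tilde\tau_1,\widehat V)\le C\,\frac{(s_1\wedge s_2)\log(p\vee N)}{\kappa\sqrt N}.
$$

*Moreover, $\widehat V\le C$ with probability at least $1-CL/\sqrt N$.*

With $\kappa=1/2$, the Wald interval is therefore asymptotically exact, with length $O_P(N^{-1/2})$, whenever $(s_1\wedge s_2)L=o(\sqrt N)$.

**Corollary 8 (Two rounds).** *Consider the two-round version under Assumptions 1–6 and model (3).*

*(a) For any choice of $\hat\theta$ by site 1, $\operatorname{BE}(\tilde\tau_1,\widehat V)\le Cs_2L/(\kappa\sqrt N)$.*

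*(b) Suppose also that (2) holds, $\operatorname{Cov}_1(X)\succeq c_1I$, $s_1L=o(n)$ and $s_2L=o(\sqrt N)$. If site 1 obtains $\hat\theta$ by running Algorithm 1 alone, with $\sqrt{L/d}$ in place of $\lambda$, then the conclusions of Theorem 5 hold.*

Suppose $L=O\{\log^4(p\vee n)\}$, as is the case when $K$ is polynomial in $p\vee n$. If (1) tends to zero, then both rate conditions in (b) hold, and so does Assumption 6 for fixed $\kappa$. Removing the middle term of (1) thus requires no additional rounds. The two-round messages are longer than those of DisC²o-HD by a factor $O(\log N)$.

**Remark 9 (The ATE).** Suppose Assumptions 4 and 5 also hold for $Y(0)$. Run the method for both arms on the same blocks, and apply (6) to the differences of the block statistics. The proofs carry over, with the error bounds of the two arms added. Indeed, biases and moment bounds add. The variance lower bound persists because, given covariates and treatments, the two statistics involve the outcomes of different patients.

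### 3.5 Lower bounds

Let $\mathcal P(s)$ contain all $(P_1,\dots,P_K)$ with $s_1\wedge s_2\le s$ that satisfy Assumptions 1–5 with $c_0=1/4$, $c_1=1/2$ and $C_1=3$.

**Theorem 10.** *Let $\hat\tau$ be any estimator based on the pooled data.*

*(a) If $K$ is sufficiently large and $n+1\le(\log K)/5$, then*

$$\sup_{\mathcal P(1)}\mathbb P\big(|\hat\tau-\tau_1^*|\ge K^{-0.48}/8\big)\ge1/4 .$$

*This holds even if both models are correct and it is known that $\theta^*=\beta^*=0$.*

*(b) If $p$ is sufficiently large and the integer $s$ satisfies $1\le s\le p^{1/3}\wedge\sqrt{3N/\log p}$, then*

$$\sup_{\mathcal P(s)}\mathbb P\Big(|\hat\tau-\tau_1^*|\ge\frac{s\log p}{24N}\Big)\ge1/4 .$$

Root-$N$ estimation therefore requires $n\gtrsim\log K$ and, in the range of (b), $s\log p=O(\sqrt N)$. Part (b) is a bound of a known type (Cai and Guo, 2017), included to verify it under the present assumptions.

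## 4. Conclusion

The sparsity that a distributed analysis can accommodate is determined by the size of the whole network. One sparse model with shared slopes suffices, and site intercepts require only logarithmically many patients per site.

The results are theoretical. The constants are conservative, the tuning depends on the constants in the assumptions, and we have not studied numerical performance. Some batches contain few cells per site, so their sums should be aggregated securely; we claim no formal privacy guarantee. We do not treat $n\ll\log K$ with common intercepts, where Theorem 10(a) does not apply. We also leave open whether a bounded number of rounds suffices when only the propensity score is sparse.

## Appendix A. Proofs and Technical Details

We use three conventions.

First, extend every list that is scanned for treated patients by its own infinite sequence of independent draws from $P_k$. A training list has at least $36d$ treated patients in expectation, and $18d$ are needed. An evaluation list has at least $8r$ in expectation, and $2r$ are needed. By Chernoff's bound, the probability that any added draw is used is at most $2Ke^{-9d/2}+Ne^{-9r/4}\le C/N$. We may therefore analyze the extended procedure. In it, successive treated patients are independent draws from $P_k^1$. They are independent of the waiting times between them, which are independent and geometric with mean $1/q_k$. In particular, all cells, and the four members of each cell, are independent.

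Second, $P_k^1$ has density $\pi_k/q_k\in[c_0,1/c_0]$ with respect to the law of $(X,Y(1))$. Hence, for unit $u$, the variables $u^TX_{ij}$, $Y_{ij}$, $u^TZ_k$ and $Y(1)-\mathbb E_k^1Y$ have bounded sub-Gaussian norms. Products of two of them have bounded sub-exponential norms. By Cauchy–Schwarz, for scalar variables $U_k$,

$$
\|\bar{\mathbb E}[U_kX_{ij}]\|_2\le C\max_k\|U_k\|_{L^2},\qquad \|\bar{\mathbb E}[U_kZ_k]\|_2\le C\max_k\|U_k\|_{L^2}. \tag{8}
$$

Third, we assume $\lambda\le1$, since otherwise the finite-sample theorems are trivial. The definitions give

$$\rho^{R-1}\le N^{-1}\le\lambda,\qquad \ell\asymp r\asymp\log N,\qquad M\ell\asymp N.$$

The lemmas in Sections A.4 and A.5 do not depend on the results proved before them.

### A.1 Main results

**Proof of Proposition 2.** Let $g$ be either score, and put $G=\bar{\mathbb E}g$ and $\zeta_t=-\eta(\hat{\mathbb E}_t-\bar{\mathbb E})g(z_t)$. By Lemma 11, the map $z\mapsto z-\eta G(z)$ is a $\rho$-contraction. By (8), there is a constant $D$, not depending on $A$, with $\eta\|G(0)\|_2\le(1-\rho)D$.

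Suppose $\|z_t\|_2\le D$. Batch $t$ is independent of $z_t$, and the coordinates of $g(z_t)$ have sub-exponential norms at most $C(1+D)$. For $A$ large, Lemma 15 gives

$$\|\zeta_t\|_\infty\le At^2\lambda/2 \tag{9}$$

except with conditional probability $N^{-3}$. Then $|z_{t-1}|\le|z_t-\eta G(z_t)|$ in each coordinate, so $\|z_{t-1}\|_2\le\rho D+(1-\rho)D=D$. By induction, all iterates have norm at most $D$ and (9) holds for all $t$, except with probability $RN^{-3}$.

Next we check that a correct slope is a zero of $G$. Under (3), $G^{\rm OM}(\beta^*)=0$ because differencing removes $b_k$. Under (2), overlap gives $|X_{01}^T\theta^*|\le B$ almost surely. Put $F(x,x')=\pi_k(x)\{1-\pi_k(x')\}$. The mean of $g^{\rm PS}(\theta^*)$ at site $k$ is

$$
\frac1{q_k}\iint(x-x')\frac{F(x,x')F(x',x)}{F(x,x')+F(x',x)}\,dP_k(x)\,dP_k(x'),
$$

which vanishes by antisymmetry.

Now let $G(z^*)=0$ with $\|z^*\|_0\le s$ and $s\ge1$. Contraction gives $\|z^*\|_2\le D$. It also gives

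$$z_{t-1}=\mathcal S_u(z^*+y_t+\zeta_t),\qquad u=At^2\lambda,\qquad \|y_t\|_2\le\rho\|z_t-z^*\|_2 ,$$

where $y_t=z_t-\eta G(z_t)-z^*$. By (9), coordinate $j$ of $z_{t-1}-z^*$ is at most $|y_{tj}|+2u$ in absolute value on the support of $z^*$. Off the support, it is at most $(|y_{tj}|-u/2)_+$. Hence

$$\|z_{t-1}-z^*\|_2\le\rho\|z_t-z^*\|_2+2At^2\lambda\sqrt s .$$

Since $\sum_tt^2\rho^t<\infty$ and $\rho^{R-1}\le\lambda$, both $\|z_1-z^*\|_2$ and $\|z_0-z^*\|_2$ are at most $C\sqrt s\lambda$. Finally, the inequality

$$(x-b)_+\le x^2/(4b),\qquad b>0, \tag{10}$$

applied at the last step gives

$$\|z_0-z^*\|_1\le\sqrt s\|y_1\|_2+2A\lambda s+\frac{\|y_1\|_2^2}{2A\lambda}\le Cs\lambda .\qquad\blacksquare$$

**Proof of Proposition 3.** Condition on the first series, on the event just constructed. For any integrable $F$, the definition of $\omega_k$ gives $\mathbb E_k[\Omega F(X_1,Y_1)]=\mathbb E_k[T\omega_k(X)F(X,Y)]$. Integrating out the last two members of a cell, we find

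$$
\begin{aligned}
H&:=\bar{\mathbb E}[\Omega X_{12}X_{13}^T]=\bar{\mathbb E}[\pi_k\omega_kZ_kZ_k^T],\\
v^{\rm PS}&:=\bar{\mathbb E}f^{\rm PS}=\bar{\mathbb E}[(1-\pi_k-\pi_k\omega_k)Z_k],\\
v^{\rm OM}&:=\bar{\mathbb E}f^{\rm OM}=\bar{\mathbb E}[\pi_k\omega_k(\mu_k-\mathbb E_k^1Y-Z_k^T\hat\beta)Z_k].
\end{aligned}
$$

The vectors in (7) are thus $H\gamma-v^{\rm PS}$ and $v^{\rm OM}-H\gamma'$. Lemma 11 gives $\|I-\eta H\|_{\rm op}\le\rho$.

Let $f$ be either function and $v=\bar{\mathbb E}f$. Since $\|\hat\beta\|_2\le D$, both $\|v\|_2$ and the sub-exponential norms of the coordinates of $f$ are bounded by constants not depending on $A$. Define

$$\zeta_1=v_1-v,\qquad \zeta_{t+1}=-\eta(\hat{\mathbb E}'_{t+1}-\bar{\mathbb E})[\Omega X_{12}X_{13}^T\delta_t].$$

We show by induction that, except with probability $N^{-3}$ at each step, $\|\zeta_t\|_\infty\le\nu_t$ and

$$
v_t=v_t'+v_t'',\qquad \|v_t'\|_2\le\rho^{t-1}\|v\|_2,\qquad \|v_t''\|_\infty\le u_t-\nu_t. \tag{11}
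$$

For $t=1$, take $v_1'=v$ and apply Lemma 15. If (11) holds at $t$, then $|\delta_t|\le(|v_t'|-\nu_t)_+$ in each coordinate. With (10), this yields

$$
\|\delta_t\|_2\le\rho^{t-1}\|v\|_2,\qquad \|\delta_t\|_1\le\frac{\|v_t'\|_2^2}{4\nu_t}\le\frac{\rho^{t-1}\|v\|_2^2}{4A\lambda}. \tag{12}
$$

Batch $t+1$ is independent of $\delta_t$. So Lemma 15 gives, for $A$ large,

$$\|\zeta_{t+1}\|_\infty\le C(t+1)^2\lambda\|\delta_t\|_2\le\nu_{t+1}.$$

Now write

$$v_{t+1}=(I-\eta H)\delta_t+\{(v_t-\delta_t)+\zeta_{t+1}\}.$$

The first term has Euclidean norm at most $\rho^t\|v\|_2$. The second has maximum norm at most $u_t+\nu_{t+1}=u_{t+1}-\nu_{t+1}$. This completes the induction.

Let $z=\eta\sum_{t<R}\delta_t$ be the output. Summing the recursion gives $v_R=v-Hz+\sum_{t\le R}\zeta_t$. Since $\sum_t\nu_t\le C\lambda$, (11) and (12) imply

$$
\|v-Hz\|_\infty\le C\lambda,\qquad \|z\|_2\le C\|v\|_2,\qquad \|z\|_1\le C\|v\|_2^2/\lambda. \tag{13}
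$$

This proves (7) and the boundedness of $\gamma$ and $\tilde\beta$.

Under (3), $v^{\rm OM}=H(\beta^*-\hat\beta)$, so $\|v^{\rm OM}\|_2\le C\sqrt{s_2}\lambda$. Under (2), put $\omega_k^*=1/\pi_k-1$. Then $v^{\rm PS}=\bar{\mathbb E}[\pi_k(\omega_k^*-\omega_k)Z_k]$, so (8) and Lemma 12 give $\|v^{\rm PS}\|_2\le C\|\hat\theta-\theta^*\|_2$. The remaining claims follow from (13) and Proposition 2.

Take $\mathcal E$ to be the intersection of the events used in these two proofs. Its complement has probability at most $4RN^{-3}\le C/N$. ∎

**Proof of Proposition 4.** Under (3), $\mu_k-m_k=Z_k^T(\beta^*-\tilde\beta)$. By (4) and the first bound in (7),

$$|\operatorname{Bias}|\le C\lambda\|\tilde\beta-\beta^*\|_1\le Cs_2\lambda^2 .$$

Under (2), put $\vartheta=\hat\theta-\theta^*$. Lemma 12 gives

$$\pi_kw_k-1=\pi_k\omega_kZ_k^T(\gamma-\vartheta)+\pi_ke_k,\qquad \|e_k\|_{L^2}\le C\|\vartheta\|_2^2 .$$

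Also $\|\mu_k-m_k\|_{L^2}\le C$, because $\|\tilde\beta\|_2\le C$. By (4) and the second bound in (7),

$$|\operatorname{Bias}|\le C\lambda\|\gamma-\vartheta\|_1+C\|\vartheta\|_2^2\le Cs_1\lambda^2.\qquad\blacksquare$$

**Proof of Theorems 5 and 6.** Let $\xi^*$ denote a block statistic computed at $(\theta^*,0,\beta^*)$. The $2M$ statistics $\xi^*$ of the two runs are independent. Let $\bar\xi^*$ and $\widehat V^*$ be obtained from them as in (6). Lemma 13 gives $\mathbb E\bar\xi^*=\tau_1^*$.

Fix one run and condition on its training step, on $\mathcal E$. By Propositions 2 and 3,

$$\|\hat\theta-\theta^*\|_2+\|\gamma\|_2+\|\tilde\beta-\beta^*\|_2\le\epsilon:=C\sqrt{(s_1\vee s_2)L/N}.$$

The differences $D_{kj}=\xi_{kj}-\xi_{kj}^*$ of this run are conditionally independent, and identically distributed within each site. By Lemma 13, their means average to $\operatorname{Bias}$ and

$$\|D_{kj}-\mathbb ED_{kj}\|_{L^6}\le C\epsilon\ell^{-1/2}. \tag{14}$$

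Apply Lemma 16 to the $D_{kj}$ and to the variables $\ell(D_{k,2j-1}-D_{k,2j})^2$, whose $L^3$ norms are at most $C\epsilon^2$. Note that the square root of the variance estimator is a seminorm of the vector of block statistics. A union bound over the two runs and Proposition 4 now give, with probability at least $1-CM^{-1/2}$,

$$
\sqrt N|\tilde\tau_1^{\rm cf}-\bar\xi^*|\le C\frac{(s_1\wedge s_2)L}{\sqrt N}+C\epsilon\sqrt{\log N},\qquad \Big|\sqrt{\widehat V^{\rm cf}}-\sqrt{\widehat V^*}\Big|\le C\epsilon. \tag{15}
$$

Since $M^{-1/2}\le CL/\sqrt N$, Lemma 14 proves Theorem 6.

For Theorem 5, we have $\epsilon\to0$. Chebyshev's inequality and (14) give

$$\sqrt N(\tilde\tau_1^{\rm cf}-\bar\xi^*)=O_P\{(s_1\wedge s_2)L/\sqrt N+\epsilon\}=o_P(1).$$

Let $\bar\psi$ be the mean of $\psi_k$ over the $N'=4\ell M$ patients in the blocks. Lemma 13(c) gives

$$N\mathbb E(\bar\xi^*-\bar\psi)^2\le \frac{CN}{M\ell^2}\le \frac C\ell .$$

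Each site leaves out the same fraction of its patients, at most $1/\ell_0+1/n$. Therefore $N\mathbb E(\bar\psi-\hat\tau_1^*)^2=V^*(N/N'-1)\le C/\ell$. It follows that $\sqrt N(\bar\xi^*-\hat\tau_1^*)\to0$ in $L^2$, which proves the first claim. It also follows that $N\operatorname{Var}(\bar\xi^*)-V^*\to0$. Lemma 14 and (15) then give $\widehat V^{\rm cf}-V^*\to0$ in probability. ∎

### A.2 Misspecified models and two rounds

**Proof of Theorem 7.** Condition on the training step, on $\mathcal E$. The blocks are independent, and $\|\gamma\|_2+\|\tilde\beta\|_2\le C$. By Lemma 13(a), the conditional mean of $\tilde\tau_1$ is $\tau_1^*+\operatorname{Bias}$. Apply Lemma 14 with $\tau'=\tilde\tau_1$, $V'=\widehat V$ and $\epsilon=\sqrt N|\operatorname{Bias}|$, and use Proposition 4. Integrating over the training step and adding $\mathbb P(\mathcal E^c)\le C/N$ proves both claims. ∎

**Proof of Corollary 8.** The proof of (13) uses only that $\hat\theta$ is independent of the second series, since $h$ is bounded above and below. The bounds on $\tilde\beta-\beta^*$ and the bound $|\operatorname{Bias}|\le Cs_2\lambda^2$ therefore hold for any $\hat\theta$ chosen by site 1. The proof of Theorem 7 now gives (a).

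For (b), apply the proof of Proposition 2 to site 1 alone, keeping $L$ and $R$. It gives $\|\hat\theta-\theta^*\|_2\le C\sqrt{s_1L/n}$ with probability at least $1-C/N$. The bound $\|\gamma\|_2\le C\|\hat\theta-\theta^*\|_2$ still holds. The proof of Theorem 5 thus applies with $\epsilon=C(\sqrt{s_1L/n}+\sqrt{s_2L/N})\to0$ and bias at most $Cs_2L/N$. ∎

### A.3 Lower bounds

In both constructions, $X$ is uniform on $\{-1,1\}^p$, $Y(1)\in\{-1,1\}$ and $Y(0)=0$. Given $X$, the variables $T$ and $Y(1)$ are independent. We will have $1/4\le\pi_k\le3/4$ and $|\mu_k|\le1/2$, so Assumptions 1–5 hold with the stated constants.

**Proof of Theorem 10(a).** We use two priors with matching moments. Take $\pi_k\equiv q_k\in[1/3,2/3]$ and $\mu_k\equiv1/(6q_k)$. The three possible values of $(T,Y)$ have probabilities $1-q_k$ and $(q_k\pm1/6)/2$. The likelihood of site $k$ is thus a polynomial of degree at most $n$ in $q_k$.

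Put $m=n+1$ and $x_j=1/3+j/(3m)$ for $0\le j\le m$. Let $\Pi_0$ and $\Pi_1$ put mass $2^{1-m}\binom mj$ on $x_j$ for even and odd $j$, respectively. An $m$-th difference annihilates polynomials of degree at most $n$. Hence drawing the $q_k$ independently from $\Pi_0$ or from $\Pi_1$ gives the same law for the data.

Let $t_i$ be the mean of $1/(6q)$ under $\Pi_i$. The formula for the $m$-th difference of $1/x$ and the bound $m!\ge(m/e)^m$ give

$$
D:=|t_0-t_1|=\frac{2^{1-m}}6\cdot\frac{m!\,(3m)^{-m}}{\prod_{j=0}^mx_j}\ge\frac12(4e)^{-m}\ge\frac12K^{-0.48}.
$$

For some $i$, the event $|\hat\tau-t_i|\ge D/2$ has probability at least $1/2$ under the common law. Under $\Pi_i$, Chebyshev's inequality gives $|\tau_1^*-t_i|\le D/4$ with probability $1-O(K^{-0.04})$. For large $K$, therefore, $|\hat\tau-\tau_1^*|\ge D/4$ with probability at least $1/4$ under that prior. ∎

**Proof of Theorem 10(b).** All sites have the same law. Put $\delta^2=\log p/(12N)$ and $a=s\delta^2$, so that $s\delta\le1/2$ and $a\le1/4$. Under the null law $Q_0$, take $\pi=1/2$ and $\mu=a$.

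Choose $S$ by drawing one coordinate uniformly from each of $s$ disjoint sets of size $\lfloor p/s\rfloor$. Let $f_S(x)=\delta\sum_{j\in S}x_j$. Under $Q_S$, take $\pi=(1+f_S)/2$ and $\mu=f_S$. The target is $a$ under $Q_0$ and $0$ under $Q_S$.

The likelihood ratio $\Lambda_S$ of one observation equals $1-f_S$ if $T=0$. If $T=1$ and $Y=y$, it equals

$$1+\frac{(1+y)f_S+y(f_S^2-a)}{1+ya}.$$

Let $I=|S\cap S'|$. Then $\mathbb Ef_Sf_{S'}=\delta^2I$ and $\mathbb E(f_S^2-a)(f_{S'}^2-a)=2\delta^4I(I-1)$, while odd moments vanish. Hence

$$
\mathbb E_{Q_0}\Lambda_S\Lambda_{S'}=1+\Big(\frac12+\frac1{1+a}\Big)\delta^2I+\frac{\delta^4I(I-1)}{1-a^2}\le e^{2\delta^2I}.
$$

The chi-squared divergence of the mixture of the $Q_S^{\otimes N}$ from $Q_0^{\otimes N}$ therefore satisfies

$$1+\chi^2\le\mathbb E\,p^{I/6}\le\Big(1+\frac{p^{1/6}}{\lfloor p/s\rfloor}\Big)^s\le\exp(2p^{-1/6}).$$

For large $p$, the total variation distance is at most $1/2$. Under the null or under the mixture, $\hat\tau$ then errs by at least $a/2$ with probability at least $1/4$. ∎

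### A.4 Auxiliary lemmas

**Lemma 11 (Curvature).** *There are constants $\eta>0$ and $\rho\in[1/2,1)$ such that $\|I-\eta H\|_{\rm op}\le\rho$ whenever $H$ is the Jacobian of $\bar{\mathbb E}g^{\rm PS}$ or $\bar{\mathbb E}g^{\rm OM}$ at any point, or $H=\bar{\mathbb E}[\pi_k\omega_kZ_kZ_k^T]$ for any $\hat\theta$.*

**Proof.** The Jacobians are $\bar{\mathbb E}[(1-T_0)\sigma'(X_{01}^Tz)X_{01}X_{01}^T]$ and $\bar{\mathbb E}[X_{12}X_{12}^T]$. All three matrices are symmetric. The functions $\sigma'$, $\omega_k$, $\pi_k$, $1-\pi_k$ and $\pi_k/q_k$ lie between positive constants. Moreover, $\mathbb E_k\{u^T(X-x)\}^2\ge\operatorname{Var}_k(u^TX)$ for every $x$.

Conditioning on the other member of each difference shows that every quadratic form is at least $cK^{-1}\sum_k\operatorname{Var}_k(u^TX)$. By Assumptions 3 and 4, all eigenvalues lie in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$. Take $\eta=1/\overline c$ and $\rho=(1-\underline c/\overline c)\vee(1/2)$. ∎

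**Lemma 12 (Linearization).** *Under (2), let $\vartheta=\hat\theta-\theta^*$ and $\omega_k^*=1/\pi_k-1$. Then $\|\omega_k-\omega_k^*\|_{L^2}\le C\|\vartheta\|_2$ and*

$$\omega_k-\omega_k^*=-\omega_kZ_k^T\vartheta+e_k,\qquad \|e_k\|_{L^2}\le C\|\vartheta\|_2^2 .$$

**Proof.** For $|t^*|\le B$ and all $t$,

$$|h(t)-e^{t^*}|\le C|t-t^*|,\qquad |h(t)-e^{t^*}(1+t-t^*)|\le C(t-t^*)^2 .$$

The first bound holds because $h$ is Lipschitz. The second is Taylor's theorem if $|t|\le B+1$. Otherwise it follows from the first, since $|t-t^*|\ge1$.

Take $t=(X-x)^T\hat\theta$ and $t^*=(X-x)^T\theta^*$. By overlap, $|t^*|\le B$ almost surely for $P_k$-almost every $x$. Model (2) gives, for any integrable $F$,

$$q_k^{-1}\mathbb E_k[(1-T)e^{t^*}F(X)]=\omega_k^*(x)\,\mathbb E_k^1F(X).$$

Use this with $F=1$ and with $F=1+(X-x)^T\vartheta$. Writing $Q=(Z_k^T\vartheta)^2+\|\vartheta\|_2^2$, we have $\mathbb E_k(t-t^*)^2\le CQ(x)$, and so

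$$|\omega_k-\omega_k^*|\le C\sqrt Q,\qquad |\omega_k-\omega_k^*+\omega_k^*Z_k^T\vartheta|\le CQ .$$

Together these give $|e_k|\le CQ$. Finally, $\|Q\|_{L^2}\le C\|\vartheta\|_2^2$. ∎

**Lemma 13 (Block statistics).** *Fix $\hat\theta,\gamma,\tilde\beta$ with $\|\gamma\|_2+\|\tilde\beta\|_2\le C$, and let $\xi$ be a block statistic at site $k$.*

*(a) We have $\mathbb E\xi=\mathbb E_k[m_k+Tw_k(Y-m_k)]$, $\|\xi-\mathbb E\xi\|_{L^6}\le C\ell^{-1/2}$ and $\operatorname{Var}\xi\ge c/\ell$.*

*Suppose further that (2) and (3) hold with $\|\beta^*\|_2\le C$, and let $\xi^*$ be the statistic at $(\theta^*,0,\beta^*)$.*

*(b) The centered $L^6$ norm of $\xi-\xi^*$ is at most $C\ell^{-1/2}(\|\hat\theta-\theta^*\|_2+\|\gamma\|_2+\|\tilde\beta-\beta^*\|_2)$.*

*(c) The difference between $\xi^*$ and the block mean of $\psi_k$ has mean zero and variance at most $C/\ell^2$.*

**Proof.** The statistic $\xi$ is the mean of two terms, one for each group that is scored. Each term is the average of the kernel $\phi=m^\circ+Tw^\circ(Y-m^\circ)$, where

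$$m^\circ=Y_3+(X-X_3)^T\tilde\beta,\qquad w^\circ=1+W(1-T_0)h\{(X_0-X)^T\hat\theta\}\{1+(X-X_2)^T\gamma\}.$$

The average runs over all ways of taking one element from each of five independent samples. These are the $\ell$ scored patients $(X,T,Y)$ and four samples of size $r$: the waiting times $W$, the pairs $(X_0,T_0)$, the vectors $X_2$ and the pairs $(X_3,Y_3)$.

Given the scored patient, $m^\circ$ and $w^\circ$ are independent with means $m_k(X)$ and $w_k(X)$. This gives the formula for $\mathbb E\xi$.

Any such five-sample average is also an average, over permutations of the samples, of means of $r$ independent copies of its kernel (Hoeffding, 1963). By the Minkowski and Marcinkiewicz–Zygmund inequalities, its centered $L^6$ norm is at most $Cr^{-1/2}$ times that of the kernel. Hölder's inequality gives $\|\phi-\tau_k\|_{L^6}\le C$. Since $h$ is bounded and Lipschitz, it also gives

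$$\|\phi-\phi^*\|_{L^6}\le C(\|\hat\theta-\theta^*\|_2+\|\gamma\|_2+\|\tilde\beta-\beta^*\|_2),$$

where $\phi^*$ is the kernel at $(\theta^*,0,\beta^*)$. This proves the moment bound in (a), and also (b).

For the variance, condition on all covariates and treatments. Then $\xi$ is an affine function of at most $2\ell+2r\le4\ell$ independent treated outcomes. Adding a constant to all of them adds that constant to $\xi$, so their coefficients sum to one. By Assumption 5 and Cauchy–Schwarz, the conditional variance is at least $c_1/(4\ell)$.

For (c), put $\varepsilon=Y(1)-\mu_k(X)$ and $\varepsilon_3=Y_3-\mu_k(X_3)$. At the true parameters,

$$\phi^*-\psi_k=(1-Tw^\circ)\varepsilon_3+T\{w^\circ-1/\pi_k(X)\}\varepsilon .$$

We have $\mathbb E\varepsilon_3=0$ and $\mathbb E[T\varepsilon\mid X]=0$. Lemma 12 with $\vartheta=0$ gives $\mathbb E[w^\circ\mid X,T,Y]=1/\pi_k(X)$. The displayed kernel therefore has conditional mean zero given any one of its five arguments. Two terms of the average are thus uncorrelated unless they share at least two arguments. The fraction of such pairs is at most $10/r^2$, which proves (c). ∎

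**Lemma 14 (Studentization).** *Let $\bar\xi$ and $\widehat V_\xi$ be computed as in (6) from $M$ or $2M$ independent blocks, at fixed parameters as in Lemma 13. Then $V=N\operatorname{Var}\bar\xi$ lies in $[c,C]$, and $|\widehat V_\xi-V|\le C\log N/\sqrt N$ with probability at least $1-CL/\sqrt N$. If*

$$\sqrt N\,\big|\tau'-\tau_1^*-(\bar\xi-\mathbb E\bar\xi)\big|+\Big|\sqrt{V'}-\sqrt{\widehat V_\xi}\Big|\le\epsilon$$

*with probability at least $1-\epsilon$, then $\operatorname{BE}(\tau',V')\le C(\epsilon+L/\sqrt N)$.*

**Proof.** The bounds on $V$ follow from Lemma 13(a) and $M\ell\asymp N$. Paired blocks have the same law, so $\mathbb E\widehat V_\xi=V$. The variables $\ell(\xi_{k,2j-1}-\xi_{k,2j})^2$ are independent with bounded $L^3$ norms. Lemma 16 and $M\asymp N/\log N$ give the deviation bound.

Let $U=\sqrt{N/V}(\bar\xi-\mathbb E\bar\xi)$. The Berry–Esseen theorem for independent summands bounds its Kolmogorov distance from $\Phi$ by

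$$\frac{C\sum\mathbb E|\xi-\mathbb E\xi|^3}{(\sum\operatorname{Var}\xi)^{3/2}}\le CM^{-1/2}.$$

Put $\epsilon'=C(\epsilon+L/\sqrt N)$, which we may assume is at most $1/2$. Outside an event of probability $\epsilon'$, the studentized statistic equals $U'/Q$ with $|U'-U|\le\epsilon'$ and $|Q-1|\le\epsilon'$. There,

$$\{U\le x-\epsilon'(1+|x|)\}\subset\{U'/Q\le x\}\subset\{U\le x+\epsilon'(1+|x|)\}.$$

The claim follows because $\sup_x|\Phi\{x\pm\epsilon'(1+|x|)\}-\Phi(x)|\le C\epsilon'$. ∎

### A.5 Concentration results

**Lemma 15.** *Let $F$ be a fixed $\mathbb R^p$-valued function of a cell whose coordinates have sub-exponential norms at most $b$ at every site. If $\lambda\le1$, then $\|(\hat{\mathbb E}_t-\bar{\mathbb E})F\|_\infty\le Cbt^2\lambda$ with probability at least $1-N^{-3}$. The same holds for $\hat{\mathbb E}'_t$.*

**Proof.** The batch has equally many cells from each site, so its average has mean $\bar{\mathbb E}F$. Its size is $m\ge L/(t\lambda)^2$. Bernstein's inequality (Vershynin, 2018, Section 2.8) bounds the probability of a deviation $bx$ in one coordinate by $2\exp\{-cm(x^2\wedge x)\}$. Take $x=Ct^2\lambda$ and sum over the coordinates. ∎

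**Lemma 16.** *Let $U_1,\dots,U_m$ be independent, with $m\le N$ and $\|U_i-\mathbb EU_i\|_{L^3}\le b$. Their mean is within $Cb\sqrt{\log N/m}$ of its expectation with probability at least $1-Cm^{-1/2}$.*

**Proof.** The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) gives

$$\mathbb P\Big(\Big|\sum_i(U_i-\mathbb EU_i)\Big|>x\Big)\le\frac{Cmb^3}{x^3}+2\exp\Big(-\frac{cx^2}{mb^2}\Big).$$

Take $x=Cb\sqrt{m\log N}$. ∎
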